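# The Minimax Cost of Function-Specific Mixing: Phase Transitions at the Odd Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabinovich, Ramdas, Jordan and Wainwright showed that the average of a function along a Markov chain concentrates at a rate set by that function's own mixing time. We determine how far any estimator can improve on this guarantee when one trajectory must estimate the means of a whole class. Consider reversible chains on $d$ states, started anywhere, and classes of binary functions of VC dimension at most $v$, each mixing to tolerance $\delta$ within $T\le\sqrt d$ steps. Fix an accuracy $\epsilon<1/2$ and an integer $J\ge1$ with $2J-1<\epsilon/\delta<2J+1$, and fix $v\ge4J$. Then, for the worst class, the minimax trajectory length is of order $T(\log d)^{1/J}$ as $d\to\infty$. Ergodic averages can need order $T\log d$ steps at every ratio, so they are suboptimal once $\epsilon>3\delta$. At the ratio $\epsilon=2\delta$ of the original bound, averaging with a union bound is minimax optimal up to a universal constant, provided that $v\ge12$, $\epsilon\le1/200$, and $d$ is at least a fixed power of $Tv/\epsilon$.

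## 1 Introduction

One run of a Markov chain Monte Carlo sampler is often used to estimate the probabilities of many events. If the chain mixes in total variation, well-spaced states are almost independent. The required run length is then controlled by the mixing time and the VC dimension of the events, whatever the number $d$ of states.

Rabinovich, Ramdas, Jordan and Wainwright [9] weakened this hypothesis by asking only that the function of interest should mix. They proved a Hoeffding inequality under that assumption, and called for a theory covering limited classes of functions. A union bound extends their inequality to a class, but for a VC class it costs a factor $\log d$. For a model with many discrete variables, this factor is proportional to the number of variables.

We ask whether a better analysis, or a better estimator, can remove it. The answer depends on the ratio of the accuracy $\epsilon$ to the mixing tolerance $\delta$. For the worst class of sufficiently large constant VC dimension, and an arbitrary start, the factor is $\log d$ for ratios between 1 and 3. It is $(\log d)^{1/2}$ between 3 and 5, it is $(\log d)^{1/3}$ between 5 and 7, and so on. The lower bounds hold for all estimators, and a new estimator attains them.

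### 1.1 Preliminaries

Let $\Omega$ have $d$ elements, and let $\mathcal F\subseteq\{0,1\}^\Omega$ be nonempty. We identify a distribution $p$ with its vector of means $p(f)=\mathbb E_p[f]$. For $\mathcal G\subseteq\mathcal F$, write $\|u\|_{\mathcal G}=\max_{g\in\mathcal G}|u(g)|$. For a chain $P$ with stationary law $\pi$, the $f$-mixing time of [9] is
$$T_f(\delta)=\min\{n\ge1:\max_x|P^nf(x)-\pi(f)|\le\delta\}.$$
Let $\mathcal P(\mathcal F,\delta,T)$ be the set of irreducible, aperiodic, reversible chains with $T_f(\delta)\le T$ for all $f\in\mathcal F$. Since $P$ contracts the supremum norm, this condition is equivalent to
$$\|P^T(x,\cdot)-\pi\|_{\mathcal F}\le\delta\quad\text{for all }x. \tag{1}$$

An estimator knows $\mathcal F,\epsilon,\delta,T$, but not $P$. It observes $X_0,\dots,X_N$, may randomize, and returns $\hat\pi\in\mathbb R^{\mathcal F}$. It is *$\epsilon$-accurate* if $\|\hat\pi-\pi\|_{\mathcal F}\le\epsilon$ with probability at least $3/4$, for every $P\in\mathcal P(\mathcal F,\delta,T)$ and every starting state.

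**Definition 1.** The *minimax length* $N^*=N^*(d,v,\epsilon,\delta,T)$ is the least $N$ such that every class of VC dimension at most $v$ on $d$ states has an $\epsilon$-accurate estimator using $N$ steps.

We use three standard facts. In the first two, $\mathcal F$ has VC dimension at most $v$, where $v\ge1$.

- **(F1)** We have $|\mathcal F|\le(d+1)^v$. For $\mathcal G\subseteq\mathcal F$, there are at most $(|\mathcal G|+1)^{2^{v+1}}$ distinct vectors $(g(x))_{g\in\mathcal G}$ with $x\in\Omega$. These follow from Sauer's lemma [11] and Assouad's bound on the dual VC dimension [3].
- **(F2)** There is a universal $C_0$ such that, for $k\ge C_0v/\eta^2$, the empirical law of $k$ independent draws from any $p$ is within $\eta$ of $p$ in $\|\cdot\|_{\mathcal F}$ with probability at least $3/4$ [12].
- **(F3)** Suppose that $q$ has full support and that $p$ minimizes $\mathrm{KL}(\cdot\|q)$ over a compact convex set $\mathcal N$ of distributions. Then $\mathrm{KL}(\nu\|q)\ge\mathrm{KL}(\nu\|p)+\mathrm{KL}(p\|q)$ for all $\nu\in\mathcal N$ [6].

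### 1.2 Related work

Theorem 1 of [9] bounds each tail of an ergodic average, after burn-in, by $\exp\{-\epsilon^2N/(8T_f(\epsilon/2))\}$. With (F1) and a union bound, it gives
$$N^*(d,v,\epsilon,\epsilon/2,T)=O\big(Tv\log d/\epsilon^2\big). \tag{2}$$
The lower bound in [9] concerns the ergodic average of a single function. Chen et al. [5] later proved Hoeffding bounds under mixing conditions stated through integral probability metrics, again for averages.

Uniform laws for dependent data are classical under mixing in total variation [16]. Adams and Nobel [1] proved uniform convergence for VC classes under any stationary ergodic process, without a rate.

Closest to our setting are the uniform martingale laws of Rakhlin, Sridharan and Tewari [10], sharpened by Alon et al. [2]. Under (1), they bound the error of an average of $n$ thinned samples by $\delta+O(\sqrt{\mathrm{Ldim}(\mathcal F)/n})$, where $\mathrm{Ldim}$ is the Littlestone dimension. These works also show that VC dimension does not control averages of adaptively generated data, and our Proposition 2 adapts their binary search example. The Littlestone dimension can be of order $\log d$ even when $v=1$. Our upper bound therefore improves on the worst-case rate that these results give, and our lower bounds are not restricted to averages.

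We borrow several tools. Averaging Bayesian predictions over a net is the method of Yang and Barron [14]. Comparing candidates on pairwise witness sets is due to Yatracos [15], and the gain from returning something other than a candidate was studied by Bousquet, Kane and Moran [4]. Our main construction iterates the padded linear hash used in authentication codes [13].

### 1.3 Organization of the paper

Section 2 states the results, and Section 3 draws some consequences for the use of samplers. Section 4 contains the proofs, except for one approximation argument that is given in the appendix. Section 5 lists what remains open.

## 2 Main results

### 2.1 Minimax rates

**Theorem 1.** *Fix integers $J\ge1$ and $v\ge4J$, and numbers $0<\epsilon<1/2$ and $\delta>0$ with*
$$2J-1<\epsilon/\delta<2J+1.$$
*There are $c,C,d_0>0$, depending only on $(v,\epsilon,\delta)$, such that for all $T\ge1$ and $d\ge\max\{d_0,T^2\}$,*
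$$c\,T(\log d)^{1/J}\le N^*\le C\,T(\log d)^{1/J}.$$

Theorem 1 follows at once from Propositions 1 and 3 below. The ratio $\epsilon/\delta=2$ used in [9] lies in its first regime. At that ratio we can determine the dependence on every parameter.

**Theorem 2.** *There are universal $c,C>0$ such that, whenever $v\ge12$, $0<\epsilon\le1/200$, $T\ge1$ and $d\ge(Tv/\epsilon)^C$,*
$$c\,\frac{Tv\log d}{\epsilon^2}\le N^*(d,v,\epsilon,\epsilon/2,T)\le C\,\frac{Tv\log d}{\epsilon^2}.$$

In this range, no analysis and no estimator can improve (2) by more than a constant.

### 2.2 Upper bounds

**Proposition 1.** *Let $J\ge1$, $d\ge3$ and $\epsilon<1$, and suppose that $\Delta:=\epsilon-(2J-1)\delta>0$. Then, for a universal $C$,*
$$N^*\le C\,v^32^vJ^6\Delta^{-4}\;T(\log d)^{1/J}.$$

The estimator uses one stretch of the trajectory to produce a short list of candidates for $\pi$. To compare the candidates, it needs only the means of a small subclass of $\mathcal F$. This is a smaller instance of the original problem, so the estimator recurses. Each of the $J-1$ reductions costs about $2\delta$ in accuracy, and a final average costs about $\delta$. This accounts for the odd integers.

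### 2.3 Example: a walk down a tree

Averages cannot attain these rates, however small the fixed tolerance $\delta$ is.

**Proposition 2.** *Let $\epsilon<1$, let $q\ge2$ be an integer with $q>1/\delta$, and suppose that $d\ge2Tq^n$ with $n\ge1$. There exist a class $\mathcal F$ of VC dimension one, a chain in $\mathcal P(\mathcal F,\delta,T)$, and a starting state with the following property. Every $f\in\mathcal F$ has $\pi(f)<1-\epsilon$, but with probability at least $0.99$ some $f\in\mathcal F$ satisfies $f(X_0)=\dots=f(X_{nT})=1$.*

Thus every weighted average of the observed values needs order $T\log d$ steps, whatever burn-in or thinning it uses.

### 2.4 Lower bounds

**Proposition 3.** *Let $J\ge1$, $v\ge4J$ and $0<\epsilon<\min\{1/2,(2J+1)\delta\}$. There are $c,d_0>0$, depending only on $(J,\epsilon,\delta)$, such that $N^*\ge cT(\log d)^{1/J}$ whenever $d\ge\max\{d_0,T^2\}$.*

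The hard chains depend on a secret with $J$ layers. Each layer consists of one-time pads that conceal all earlier layers for $n$ steps, so the secret has length about $n^J$. Each layer adds about $2\delta$ to the unavoidable error. The functions nevertheless mix quickly, because the conditional mean of each one can vary appreciably in only one layer.

## 3 Statistical applications

### 3.1 One long run or many short runs

The choice between one long run and several shorter ones is an old question in MCMC practice [7, 8]. Independent runs of length $T$ from a state $x$ give independent draws from $P^T(x,\cdot)$. By (1) and (F2), they achieve any accuracy $\epsilon>\delta$ in $O(Tv/(\epsilon-\delta)^2)$ steps in total, for every $d$.

In the setting of Theorem 1, restarts therefore save a factor of order $(\log d)^{1/J}$ over the best use of a single run. In the setting of Theorem 2, they save a factor of order $\log d$.

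### 3.2 Simultaneous confidence intervals and sequential procedures

An $\epsilon$-accurate estimator gives simultaneous intervals $\hat\pi(f)\pm\epsilon$. To raise the coverage to $1-\alpha$, apply it to $O(\log(2/\alpha))$ consecutive segments and take coordinatewise medians. This works because its guarantee holds from every state.

If the tolerance shrinks slowly with $d$, such intervals become much cheaper. Taking $J=\lceil\log\log d\rceil$ in Proposition 1 gives the following.

**Corollary 1.** *If $d\ge16$, $\epsilon<1$ and $\delta\le\epsilon/(4\lceil\log\log d\rceil)$, then $N^*\le Cv^32^v\epsilon^{-4}\,T(\log\log d)^6$ for a universal $C$.*

Adaptive stopping does not improve the worst-case rates. By Lemma 4 below, the lower bounds of Theorems 1 and 2 also hold for the worst-case expected length of any $\epsilon$-accurate sequential procedure.

## 4 Proofs of main results

### 4.1 Proof of Proposition 1

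Put $Y_t=X_{tT}$. By (1), the conditional law $\nu_t$ of $Y_t$ given $Y_0,\dots,Y_{t-1}$ satisfies
$$\|\nu_t-\pi\|_{\mathcal F}\le\delta. \tag{3}$$
We use no other property of the chain. For a fixed $\mathcal G\subseteq\mathcal F$, the Hoeffding–Azuma inequality shows that the empirical law $\hat p$ of $n$ consecutive $Y_t$ satisfies
$$\mathbb P\big(\|\hat p-\pi\|_{\mathcal G}>\delta+\eta\big)\le2|\mathcal G|e^{-2n\eta^2}\quad\text{for all }\eta>0. \tag{4}$$

Set
$$\eta=\frac{\Delta}{6J},\quad \alpha=\frac1{8J},\quad k=\Big\lceil\frac{C_0v}{\eta^2}\Big\rceil,\quad A=\frac{k^22^{v+4}}{\alpha},\quad B=2\log\frac6\alpha .$$
The recursion rests on two lemmas.

**Lemma 1 (Short lists).** *Let $\mathcal G\subseteq\mathcal F$ be nonempty, and put $m=\log(|\mathcal G|+1)$. From $n$ observations satisfying (3), one can produce a list of $L$ distributions, where*
$$\log(L^2+1)\le B+Am/n,$$
*such that with probability at least $1-2\alpha$ one of them is within $\delta+3\eta$ of $\pi$ in $\|\cdot\|_{\mathcal G}$.*

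**Lemma 2 (Extension).** *Every list $u_1,\dots,u_L\in\mathbb R^{\mathcal G}$ determines a nonempty $\mathcal G'\subseteq\mathcal G$, of size at most $L^2$, with the following property. Given $z\in\mathbb R^{\mathcal G'}$ and numbers $r,s$, one can compute $\hat u\in\mathbb R^{\mathcal G}$ such that*
$$\min_i\|u_i-\pi\|_{\mathcal G}\le r\ \text{ and }\ \|z-\pi\|_{\mathcal G'}\le s\quad\Longrightarrow\quad\|\hat u-\pi\|_{\mathcal G}\le s+2r.$$

Let $\Lambda=4v\log d$, $n=\lceil2A\Lambda^{1/J}\rceil$ and $\mathcal G_0=\mathcal F$. For $j=1,\dots,J-1$, apply Lemma 1 to $\mathcal G_{j-1}$ and the next $n$ observations. Let $\mathcal G_j$ be the subclass that Lemma 2 assigns to the resulting list. Each class is determined before its observations are drawn, so Lemma 1 applies conditionally on the past.

Put $m_j=\log(|\mathcal G_j|+1)$. By (F1) we have $m_0\le\Lambda$, and Lemma 1 gives $m_j\le B+m_{j-1}/(2\Lambda^{1/J})$. Hence
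$$m_{J-1}\le2B+\Lambda^{1/J}.$$
Average a further $n'=\lceil(3B+\Lambda^{1/J})/(2\eta^2)\rceil$ observations. By (4), this estimates $\pi$ on $\mathcal G_{J-1}$ within $\delta+\eta$, except with probability at most $2e^{-B}\le\alpha$.

Now use Lemma 2, with $r=\delta+3\eta$, to extend the estimate successively to $\mathcal G_{J-2},\dots,\mathcal G_0$. With probability at least $1-2J\alpha=3/4$, the final error is at most
$$\delta+\eta+2(J-1)(\delta+3\eta)\le(2J-1)\delta+6J\eta=\epsilon.$$
The trajectory has length $T((J-1)n+n')$. Since $A=O(v^22^vJ^5\Delta^{-4})$ and $\Lambda^{1/J}\le4v(\log d)^{1/J}$, the claim follows. ∎

#### 4.1.1 Proof of Lemma 1

Let $c_1,\dots,c_K\in\mathbb R^{\mathcal G}$ be the distinct mean vectors of empirical laws of $k$-tuples of states. By (F1), $\log(K+1)\le k2^{v+2}m$. Define the nonempty compact convex sets of distributions
$$\mathcal N_i=\{p:\|p-c_i\|_{\mathcal G}\le\delta+\eta\},\qquad 1\le i\le K,$$
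and let $\mathcal N_0$ contain only the uniform law. By (F2), some $c_{i^*}$ is within $\eta$ of $\pi$. Hence $\nu_t\in\mathcal N_{i^*}$ for every $t$, and every member of $\mathcal N_{i^*}$ is within $\delta+2\eta$ of $\pi$ on $\mathcal G$.

*A reference distribution.* Start from the weights $w_0(i)=1/(K+1)$, for $0\le i\le K$. At time $t$, choose $p_{t,i}\in\mathcal N_i$ and a distribution $q_t$ jointly to minimize
$$\sum_iw_{t-1}(i)\,\mathrm{KL}(p_{t,i}\|q_t).$$
For fixed $p_{t,i}$, the optimal $q_t$ is the mixture $\sum_iw_{t-1}(i)p_{t,i}$. The objective is then the entropy of the mixture minus the average entropy. This is continuous in the $p_{t,i}$, so a minimizer exists. Update the weights by
$$w_t(i)=w_{t-1}(i)\,p_{t,i}(Y_t)/q_t(Y_t).$$
They still sum to one. Also $w_t(0)>0$ for all $t$, so every $q_t$ has full support.

Suppose that $w_{t-1}(i^*)>0$. Then $p_{t,i^*}$ minimizes $\mathrm{KL}(\cdot\|q_t)$ over $\mathcal N_{i^*}$. By (F3), $\mathrm{KL}(\nu_t\|p_{t,i^*})$ is finite, so $w_t(i^*)>0$ almost surely. Moreover,
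$$\mathbb E\Big[\log\frac{w_t(i^*)}{w_{t-1}(i^*)}\,\Big|\,\text{past}\Big]=\mathrm{KL}(\nu_t\|q_t)-\mathrm{KL}(\nu_t\|p_{t,i^*})\ge\mathrm{KL}(p_{t,i^*}\|q_t).$$
Let $\bar p=\frac1n\sum_tp_{t,i^*}\in\mathcal N_{i^*}$ and $\bar q=\frac1n\sum_tq_t$. Summing over $t$, and using $w_n(i^*)\le1$ and the joint convexity of $\mathrm{KL}$, we get
$$\mathbb E\,\mathrm{KL}(\bar p\|\bar q)\le\log(K+1)/n.$$
So with probability at least $1-\alpha$,
$$\mathrm{KL}(\bar p\|\bar q)\le\kappa:=k2^{v+2}m/(\alpha n). \tag{5}$$

*Sampling the list.* The estimator knows $\bar q$. It draws $L=\lceil4e^{2k\kappa}/\alpha\rceil$ independent $k$-tuples from $\bar q^{\otimes k}$ and lists their empirical laws.

Let $E$ be the set of $k$-tuples whose empirical law is within $\eta$ of $\bar p$ on $\mathcal G$. By (F2), $\bar p^{\otimes k}(E)\ge1/2$. On the event (5), the data processing inequality gives
$$k\kappa\ge\bar p^{\otimes k}(E)\log\frac1{\bar q^{\otimes k}(E)}-\log2,$$
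so $\bar q^{\otimes k}(E)\ge e^{-2k\kappa}/4$. All $L$ tuples therefore miss $E$ with probability at most $e^{-1/\alpha}\le\alpha$. Any tuple in $E$ gives a law within $\delta+3\eta$ of $\pi$ on $\mathcal G$. Finally,
$$\log(L^2+1)\le2\log(6/\alpha)+4k\kappa=B+Am/n.\qquad∎$$

#### 4.1.2 Proof of Lemma 2

For each pair $(i,j)$, put into $\mathcal G'$ one function attaining $\|u_i-u_j\|_{\mathcal G}$. Retain those $u_i$ with $\|u_i-z\|_{\mathcal G'}\le s+r$. Let $\hat u(g)$ be the midpoint of the largest and smallest retained values $u_i(g)$. If nothing is retained, set $\hat u=0$.

Two retained vectors differ by at most $2(s+r)$ on $\mathcal G'$, and hence on all of $\mathcal G$. So $\hat u$ is within $s+r$ of each of them. Under the hypotheses, a candidate within $r$ of $\pi$ is retained, and the triangle inequality finishes the proof. ∎

### 4.2 A reduction for the lower bounds

It is easier to design chains that move in one direction and to make them reversible afterwards. Let $Q$ be a transition matrix on a finite set $S$, and let $\mu$ be a distribution with support $Z$. We say that $Q$ *drains to* $\mu$ if:

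- every row of $Q$ either equals $\mu$ or gives no mass to $Z$;
- every row indexed by $Z$ equals $\mu$;
- for some $m$, we have $Q^m(x,Z)=1$ for all $x$.

Given $d\ge T|S|$, let $\Omega$ consist of $S\times\{1,\dots,T\}$ and $d-T|S|$ extra states. The *slowed chain* $\widetilde Q$ moves from $(x,\tau)$ to $(x,\tau+1)$ if $x\notin Z$ and $\tau<T$. Otherwise it moves to $(y,1)$ with $y\sim Q(x,\cdot)$. From an extra state it moves to $(y,1)$ with $y\sim\mu$.

Functions on $S$ extend to $\Omega$ by ignoring $\tau$ and vanishing on the extra states. This preserves the VC dimension.

**Lemma 3 (Reversible realization).** *Suppose that $Q$ drains to $\mu$ and that $\|Q(x,\cdot)-\mu\|_{\mathcal F}<\delta$ for all $x$. Then, for all small $\gamma>0$, there are chains $P_\gamma\in\mathcal P(\mathcal F,\delta,T)$ on $\Omega$, with stationary laws $\pi_\gamma$, such that $P_\gamma\to\widetilde Q$ and $\|\pi_\gamma-\mu\|_{\mathcal F}\to0$ as $\gamma\to0$.*

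See Appendix A for the proof. Both minimax lower bounds use the following structure.

**Definition 2.** A *decoy system of length $n$* consists of a finite set $S$, a state $x_0$, a finite family $\mathcal G=\{g_\theta\}_{\theta\in\Theta}$ of binary functions on $S$, chains $Q_\theta$ draining to $\mu_\theta$, and a decoy chain $Q_*$ draining to $\mu_*$, such that:

- **(a)** $\|Q_\theta(x,\cdot)-\mu_\theta\|_{\mathcal G}+\|Q_*(y,\cdot)-\mu_*\|_{\mathcal G}<2\delta$ for all $\theta,x,y$;
- **(b)** $\mu_\theta(g_\theta)-\mu_*(g_\theta)>2\epsilon$ for all $\theta$;
- **(c)** for uniformly random $\theta$, the $n$-step paths of $Q_\theta$ and $Q_*$ from $x_0$ can be coupled so that, with probability at least $7/8$, they coincide and avoid the supports of $\mu_\theta$ and $\mu_*$.

**Lemma 4.** *Given a decoy system of length $n$, and $d\ge2T|S|^2$, there is a class on $d$ states, of VC dimension at most $2\,\mathrm{VC}(\mathcal G)$, for which every $\epsilon$-accurate procedure has worst-case expected length greater than $nT/8$. This holds whether or not the procedure stops adaptively.*

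*Proof.* On $S\times S\times\{+,-\}$, define for $a,b\in\Theta$
$$f_{a,b}(x,y,+)=g_a(x),\qquad f_{a,b}(x,y,-)=1-g_b(y).$$
A shattered set has at most $\mathrm{VC}(\mathcal G)$ points of each sign.

The chain $A_\theta$ moves the first coordinate by $Q_\theta$ and the second by $Q_*$, and redraws the sign uniformly, all independently. The chain $B_\theta$ exchanges the roles of the two coordinates. Each drains to the product of the limit laws of its coordinates. By (a), each row of either chain is at distance less than $\delta$ from its limit law on the class $\{f_{a,b}\}$.

For any $\theta,\theta'$, the limiting means of $f_{\theta,\theta'}$ under $A_\theta$ and $B_{\theta'}$ differ by
$$\tfrac12\big[\mu_\theta(g_\theta)-\mu_*(g_\theta)\big]+\tfrac12\big[\mu_{\theta'}(g_{\theta'})-\mu_*(g_{\theta'})\big]>2\epsilon. \tag{6}$$

Let $\theta,\theta'$ be independent and uniform, and start at $(x_0,x_0,+)$. Apply (c) independently to the two coordinates, and use the same signs. With probability at least $3/4$, the $n$-step paths of $A_\theta$ and $B_{\theta'}$ then agree and avoid the supports of their limit laws. On that event the slowed paths, started with $\tau=1$, agree for $nT$ steps.

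Apply Lemma 3 to these finitely many chains, with $\gamma$ small. The separation (6) persists for the stationary means. The two mixtures of paths can still be coupled to agree for $nT$ steps with probability at least $2/3$.

An $\epsilon$-accurate procedure gives a test: report "A" if the output is within $\epsilon$ of the stationary mean vector of some realized $A_\theta$. By (6), it reports "A" with probability at least $3/4$ under the first mixture, and at most $1/4$ under the second.

Suppose that its expected length is always at most $nT/8$. Then it stops by time $nT$ with probability at least $7/8$. Run on the coupled paths with the same internal randomness, it gives different reports with probability at most $1/3+1/8<1/2$. This is a contradiction. ∎

### 4.3 Proof of Proposition 2

Let $S$ consist of the words of length at most $n$ over $q$ letters, together with a state $\bot$. Then $|S|\le2q^n$. The chain $Q$ appends a uniform letter to a word shorter than $n$, and otherwise moves to $\bot$. It drains to the point mass at $\bot$.

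For each word $a$ of length $n$, let $f_a$ be the indicator of the prefixes of $a$. The sets $\{a:f_a(x)=1\}$ are pairwise nested or disjoint, so the VC dimension is one. All limiting means are zero, and $Qf_a\le1/q<\delta$ everywhere. Starting from the empty word, the first $n$ steps visit only prefixes of the word reached at step $n$. Lemma 3, with $\gamma$ small, completes the proof. ∎

### 4.4 Proof of Proposition 3

The hypotheses allow us to choose $\rho$, and then a prime $q$, such that
$$\frac{4\epsilon}{2J+1}<\rho<\min\Big\{4\delta,\frac2{2J+1}\Big\},\qquad\frac\rho2+\frac2q<2\delta. \tag{7}$$
For each $n\ge1$, we build a decoy system of length $n$ with $\mathrm{VC}(\mathcal G)\le2J$.

**Secrets and records.** Put $D_j=(n+1)^j$ and $\theta^{\le0}=0\in\mathbb F_q$. For $j=1,\dots,J$, layer $j$ of a secret $\theta$ consists of $n$ arbitrary *pads* $\theta^j_1,\dots,\theta^j_n\in\mathbb F_q^{D_{j-1}}$. Write
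$$\theta^{\le j}=(\theta^{\le j-1},\theta^j_1,\dots,\theta^j_n)\in\mathbb F_q^{D_j}.$$
The set $\Theta$ of secrets has $q^{D_J-1}$ elements.

A *record* is a tuple $(s,y^1,\dots,y^J)$ with $s\in\mathbb F_q$ and $y^j\in\mathbb F_q^{D_{j-1}}$. A *history* $H$ is a sequence of $t$ records $(s_u,y^1_u,\dots,y^J_u)$, where $0\le t\le n$. We say that $a\in\Theta$ *fits $H$ at layer $j$* if
$$y^j_u=a^j_u+s_u\,a^{\le j-1}\quad\text{for all }u\le t. \tag{8}$$

**States and functions.** The set $S$ contains three kinds of states.

- *Running states* $(H,j)$, with pointer $0\le j\le J$. Here $g_a=1$ exactly when $j\ge1$ and $a$ fits $H$ at layer $j$.
- *Limit states* $(\theta,j)$, with $\theta\in\Theta$ and $0\le j\le J$. Here $g_a=1$ exactly when $a^{\le j}=\theta^{\le j}$.
- A state $\bot$, at which every $g_a$ vanishes.

The start $x_0$ is the empty history with pointer $0$. There are $q^{n+D_J-1}$ histories of length $n$, so
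$$|S|\le4(J+1)\,q^{2(n+1)^J}. \tag{9}$$

**Chains.** Let $\mu_*$ be the point mass at $\bot$. Let $\mu_\theta$ put mass $\rho/2$ on $(\theta,0)$, mass $\rho$ on each $(\theta,j)$ with $j\ge1$, and the rest on $\bot$. By (7), this is a distribution.

Suppose that the current history has length $t<n$ and that $\theta$ fits it at every layer. Then $Q_\theta$ draws $s$ uniformly and appends the record with
$$y^j=\theta^j_{t+1}+s\,\theta^{\le j-1},\qquad j=1,\dots,J.$$
It independently draws a new pointer, equal to each of $1,\dots,J$ with probability $\rho$, and to $0$ otherwise. All other rows of $Q_\theta$ equal $\mu_\theta$.

From any history of length less than $n$, the decoy $Q_*$ appends a uniformly random record and draws the pointer in the same way. Its other rows equal $\mu_*$. Histories grow at each step and have length at most $n$, so all these chains drain to the stated laws.

**Conditions (a) and (b).** Fix $a,\theta\in\Theta$, and let $\ell$ be the largest $j$ with $a^{\le j}=\theta^{\le j}$. Then
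$$\mu_\theta(g_a)=\rho(\ell+\tfrac12).$$
Taking $a=\theta$ and using (7) gives (b).

For (a), it suffices to consider rows that append a record. For such a row, $Q_\theta g_a=\rho\sum_{j=1}^Jp_j$, where $p_j$ is the probability that $a$ fits the extended history at layer $j$. There are three cases.

- If $j\le\ell$, then $a$ and $\theta$ impose the same equations (8), so $p_j=1$.
- If $j=\ell+1$, we use only $0\le p_j\le1$.
- If $j\ge\ell+2$, fitting the new record requires $s(a^{\le j-1}-\theta^{\le j-1})=\theta^j_{t+1}-a^j_{t+1}$. The vector multiplying $s$ is nonzero, so at most one $s$ works and $p_j\le1/q$.

Since $\rho J\le1$, it follows that $|Q_\theta g_a-\mu_\theta(g_a)|\le\rho/2+1/q$. A uniform record satisfies the equation of a given layer with probability at most $1/q$. So $0\le Q_*g_a\le1/q$, while $\mu_*(g_a)=0$. Now (7) gives (a).

**Condition (c).** Fix $s_1,\dots,s_n$. The map $\theta\mapsto(y^j_t)_{j\le J,\,t\le n}$ is a bijection, since the equations $\theta^j_t=y^j_t-s_t\theta^{\le j-1}$ invert it layer by layer. For uniform $\theta$, the $n$ records are therefore independent and uniform. So the two paths in (c) have the same law, and both consist of running states.

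**VC dimension.** The running states with pointer $0$, and the state $\bot$, belong to no shattered set. For limit states $x$, the sets $\{a:g_a(x)=1\}$ are pairwise nested or disjoint. So a shattered set contains at most one limit state.

Consider a shattered set of running states with the same pointer $j\ge1$. Some $a$ fits all of them at layer $j$. For any $b\in\Theta$, put $W=b^{\le j-1}-a^{\le j-1}$ and $K_u=b^j_u-a^j_u$. On these states,
$$g_b(H,j)=1\iff K_u+s_uW=0\ \text{ for all }u\le t.$$
This condition depends only on the word $(s_1,\dots,s_t)$, and the words satisfying it are closed under taking prefixes. If $W=0$, they are all the words up to some length. If $W\ne0$, each letter is forced, so of any two such words one is a prefix of the other.

Suppose that three states are shattered, with words $w_1,w_2,w_3$ in order of nondecreasing length. A function selecting only the first and third must have $W\ne0$. Hence $w_1$ is a prefix of $w_3$. But then no function selects only the third, a contradiction. So at most two states with pointer $j$ are shattered.

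For $j=1$ we always have $W=0$. The selected sets are then nested, and at most one state is shattered. In total,
$$\mathrm{VC}(\mathcal G)\le1+1+2(J-1)=2J.$$

**Conclusion.** Take
$$n=\Big\lfloor\Big(\frac{\log d}{16\log q}\Big)^{1/J}\Big\rfloor-1.$$
By (9) and $T\le\sqrt d$, we have $2T|S|^2\le32(J+1)^2d^{3/4}\le d$ for large $d$. Lemma 4 gives $N^*>nT/8$. ∎

### 4.5 Proof of Theorem 2

The upper bound follows from (F1) and (4), with $\mathcal G=\mathcal F$ and $\eta=\epsilon/2$.

For the lower bound, we build a decoy system that discloses its secret one letter at a time, through slightly biased coins. Put
$$\beta=\frac{3\epsilon}2,\qquad M=\big\lfloor2^{-14}\beta^{-2}\big\rfloor\ge1,\qquad V=\Big\lfloor\frac v{12}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log d}{16\log32}\Big\rfloor .$$
If the constant $C$ in the theorem is large enough, then $L\ge17$ and $32^L\ge16V$.

A secret $\theta=(\theta_1,\dots,\theta_V)$ consists of $V$ words of length $L$ over $\{1,\dots,32\}$. Identify these words with the elements of a field $\mathbb K$ of size $32^L$, and let $h_\theta(z)=\sum_i\theta_iz^{i-1}$.

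**States and functions.** A running state is a tuple $(i,p,m,W,\xi)$, where:

- $1\le i\le V$, and $p$ is a word of length less than $L$;
- $0\le m\le M$ and $W\in\{-m,\dots,m\}^{32}$;
- $\xi=(\xi_0,\dots,\xi_{32})$ is a vector of bits.

The state belongs to *block* $(i,|p|+1)$, and the $VL$ blocks are ordered lexicographically. It is *complete* if $m=M$ or $\|W\|_\infty>1/(8\beta)$. The start has $i=1$, empty $p$, and all other entries zero.

At a running state set $g_a=\xi_y$. Here $y$ is the letter of $a_i$ that follows $p$ if $p$ is a prefix of $a_i$, and $y=0$ otherwise.

The remaining states are the pairs $(z,w)\in\mathbb K^2$, where $g_a=\mathbf 1\{h_a(z)=w\}$, and two states $\top$ and $\bot$, where every $g_a$ equals $1$ and $0$ respectively. Thus
$$|S|\le2^{33}\,V32^L(2M+1)^{33}+32^{2L}+2.$$
Since $32^L\le d^{1/16}$, we have $2T|S|^2\le d$ if $C$ is large enough.

**Chains.** Let $\mu_*$ be uniform on $\{\top,\bot\}$. Let $\mu_\theta$ spread mass $\beta$ uniformly over the graph of $h_\theta$, put mass $(1+\beta)/2$ on $\top$, and put the rest on $\bot$.

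Call a running state *active* unless it is a complete state of the last block. From an active state in which $p$ is a prefix of $\theta_i$, one transition of $Q_\theta$ does the following.

1. If the state is complete, pass to the next block and reset $m$ and $W$ to zero. Passing to the next block means extending $p$ by the next letter of $\theta_i$ if $|p|<L-1$, and otherwise increasing $i$ and emptying $p$.
2. Let the *current letter* $y^*$ be the letter of $\theta_i$ that follows $p$. Draw independent bits $\xi_0,\dots,\xi_{32}$, all fair except that $\xi_{y^*}$ has mean $\frac12+\beta$. Add $2\xi_y-1$ to $W_y$ for $1\le y\le32$, and increase $m$ by one.

All other rows of $Q_\theta$ equal $\mu_\theta$.

Let $r=\sqrt{(1+2\beta)/(1-2\beta)}$. From an active state, the decoy $Q_*$ draws a fresh secret $\theta$ and takes one step of $Q_\theta$. This secret has $p$ as a prefix of $\theta_i$. Its next letter equals $y$ with probability proportional to $r^{W_y}$, and its other letters are independent and uniform. All other rows of $Q_*$ equal $\mu_*$. Each block lasts at most $M$ steps, so all these chains drain to the stated laws.

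**Conditions (a) and (b).** Distinct polynomials $h_a,h_\theta$ agree on at most a fraction $V/32^L\le1/16$ of $\mathbb K$. Hence
$$\mu_\theta(g_\theta)=\tfrac12+\tfrac{3\beta}2,\qquad\mu_\theta(g_a)\in\big[\tfrac12+\tfrac\beta2,\ \tfrac12+\tfrac{9\beta}{16}\big]\quad(a\ne\theta),$$
while $\mu_*(g_a)=\frac12$. Since $3\beta/2>2\epsilon$, condition (b) holds.

Each row of $Q_\theta$ other than $\mu_\theta$ gives $g_a$ mean $\frac12$ or $\frac12+\beta$, and it gives $g_\theta$ mean $\frac12+\beta$. So it is within $9\beta/16$ of $\mu_\theta$.

For the decoy, note that $r^2\le e^{5\beta}$. From an incomplete state, any given letter is current with probability at most $r^{1/(4\beta)}/32\le1/16$. From a complete active state, the new current letter is uniform and independent of the new prefix. So every row of $Q_*$ is within $\beta/16$ of $\mu_*$. The two distances sum to at most $5\beta/8<\epsilon=2\delta$, which gives (a).

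**Condition (c).** Let $\theta$ be uniform, and condition on the path of $Q_\theta$ so far. By Bayes' rule, the current letter equals $y$ with probability proportional to $r^{W_y}$, and the later letters are independent and uniform. Thus the mixture and the decoy have the same law until the last block is complete.

Given $\theta$, the block lengths are independent. Within $M$ steps, each $W_y$ has drift at most $2\beta M\le1/(16\beta)$. By Kolmogorov's maximal inequality and a union bound over $y$, a block ends before step $M$ with probability at most $32M(16\beta)^2\le1/2$.

By Hoeffding's inequality, at least $VL/4$ blocks last $M$ steps, except with probability $e^{-VL/8}\le1/8$. This proves (c) with $n=\lfloor VLM/4\rfloor$.

**VC dimension.** At most $V$ points of $\mathbb K^2$ are shattered, because $V$ points on the graph of $h_a$ determine it.

Now take a shattered set of running states with the same $i$. For each such state $x$, let $U_x=\{a:g_a(x)\ne\xi_0\}$. Membership in $U_x$ requires that $a_i$ extend $p$, and then depends only on the following letter. Some $a$ lies in every $U_x$, so all the prefixes $p$ are prefixes of that $a_i$.

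If $x'$ had a longer prefix than $x$, we would have $U_{x'}\subseteq U_x$, which contradicts shattering. So the prefixes are all equal. The values of $g_a$ on the set are then determined by one index $y\in\{0,\dots,32\}$, and the set has at most five points. Therefore $\mathrm{VC}(\mathcal G)\le5V+V\le v/2$.

Lemma 4 now gives $N^*>nT/8\ge cTv\log d/\epsilon^2$. ∎

## 5 Discussion

For one function, the bound of [9] lets a function-specific mixing time stand in for the global one. For a class of functions observed along one trajectory, this substitution has a worst-case cost that grows with the state space. Theorem 1 gives its order, and Theorem 2 shows that the union bound is already optimal at the tolerance used in [9]. With a tolerance below $\epsilon/3$ the cost falls, but only if averaging is replaced by a different estimator.

Our lower bounds start the chain away from equilibrium. Since an estimator may discard its first $T$ steps, they persist, reduced by $T$, when the initial law is promised to be within $\delta$ of $\pi$ on $\mathcal F$. This is the type of initial condition assumed in [9]. We do not determine the minimax rate for an exactly stationary start.

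Several other questions remain. We have not settled the rate when $\epsilon/\delta$ is exactly an odd integer, or when $v<4J$. The hard classes are built for the purpose, and natural classes such as halfspaces may be easier. Finally, the estimator of Proposition 1 optimizes over distributions on the whole state space, and we do not know whether an efficient procedure can attain its rate.

## References

1. T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 2010.
2. N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021. arXiv:2101.09054.
3. P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.
4. O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019. arXiv:1902.05876.
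5. H. Chen, A. Gupta, Y. Sun and N. Shroff. Hoeffding's inequality for Markov chains under generalized concentrability condition. arXiv:2310.02941, 2023.
6. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
7. A. Gelman and D. B. Rubin. Inference from iterative simulation using multiple sequences. *Statist. Sci.* 7, 1992.
8. C. J. Geyer. Practical Markov chain Monte Carlo. *Statist. Sci.* 7, 1992.
9. M. Rabinovich, A. Ramdas, M. I. Jordan and M. J. Wainwright. Function-specific mixing times and concentration away from equilibrium. arXiv:1605.02077, 2016.
10. A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161, 2015.
11. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.
12. M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
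13. M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22, 1981.
14. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
15. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
16. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

## Appendix A: Proof of Lemma 3

Let $\tilde\mu$ be the law of $(y,1)$ with $y\sim\mu$, and let $\widetilde Z=Z\times\{1\}$ be its support.

After $T$ steps of $\widetilde Q$ from $(x,\tau)$, the first coordinate has law $Q(x,\cdot)$. Indeed, if that row equals $\mu$, then a $Q$-transition occurs within $T$ steps and later transitions preserve $\mu$. Otherwise $x\notin Z$ and the row avoids $Z$, so exactly one $Q$-transition occurs. From an extra state, the law after $T$ steps is $\tilde\mu$. Hence
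$$\|\widetilde Q^T(\omega,\cdot)-\tilde\mu\|_{\mathcal F}<\delta\quad\text{for all }\omega\in\Omega. \tag{10}$$

Let $h(\omega)$ be the least $m\ge0$ with $\widetilde Q^m(\omega,\widetilde Z)=1$. This height is finite and vanishes exactly on $\widetilde Z$. It strictly decreases along every possible transition from outside $\widetilde Z$. Define symmetric conductances by
$$c(\omega,\omega')=c(\omega',\omega)=\begin{cases}\gamma^{h(\omega)}\,\widetilde Q(\omega,\omega')&\text{if }h(\omega)>h(\omega'),\\ \tilde\mu(\omega)\tilde\mu(\omega')&\text{if }h(\omega)=h(\omega')=0,\\ 0&\text{if }h(\omega)=h(\omega')>0.\end{cases}$$

Let $P_\gamma$ be the random walk with these conductances. It is reversible. It is irreducible and aperiodic, because every state is connected to $\widetilde Z$, which carries all edges and loops.

The total conductance at $\omega$ is $\gamma^{h(\omega)}(1+O(\gamma))$ if $\omega\notin\widetilde Z$, and $\tilde\mu(\omega)+O(\gamma)$ if $\omega\in\widetilde Z$. Therefore $P_\gamma\to\widetilde Q$ and $\pi_\gamma\to\tilde\mu$ as $\gamma\to0$. The finitely many inequalities (10) are strict, so $P_\gamma$ satisfies (1) for all small $\gamma$. ∎
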